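\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{The Uniformed Patroller Game on Trees:\\ Optimal Markovian Patrols for Odd Attack Durations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the \textit{uniformed patroller game} of Alpern and Katsikas, a Patroller commits to a Markov chain on a network. An Attacker, who sees him only when he is at her node, waits until he has been away for a chosen number of periods and then needs $m$ undisturbed periods to win. Among trees, the game has been solved exactly only for stars. Keeping the Patroller Markovian, and putting no cap on the Attacker's delay, we solve it on every tree for every odd $m$. The value is $1-\cos^{m-1}\theta$, where the angle $\theta$ is given by an explicit recursion on the tree. The optimal patrol is explicit, unique and the same for all odd $m$. For even $m$ we give bounds, and we characterize the sequences of growing trees on which the same formula is asymptotically exact uniformly in $m$. Alpern and Katsikas conjectured that reflecting at leaves is always optimal. This holds on trees for odd $m$, but for every $m\ge2$ we give a network on which it fails. For $m=2$ that network is a tree.
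\end{abstract}

\section{Introduction}\label{sec:intro}

A guard in uniform gives something away each time he passes. An intruder waiting at her target learns how long he has been gone, and she can strike when his return is least likely. The guard must therefore keep a quick return to every location plausible, however long he has been absent from it.

\citet{AK} model this as a zero-sum game on a network. The Patroller announces a Markov chain. The Attacker chooses a node $i$ and a delay $d$, and begins an attack of duration $m$ in the $d$th consecutive period of his absence from $i$. The payoff to the Patroller is the probability that he returns in time. Their main exact results concern the star with $n$ leaves, where the value is
\begin{equation}\label{eq:star}
1-\Bigl(\frac{n-1}{n}\Bigr)^{(m-1)/2}\quad\text{for odd }m,\qquad 2n-1-2\sqrt{n(n-1)}\quad\text{for }m=2 .
\end{equation}
\citet{ACKL} complete the analysis of the star, showing that delay $2$ and reflection at the leaves are optimal for every $m$. The problem that motivated the game, the patrol of a subway train, is played on a line. \citet{AK} treat it numerically for four and five nodes and $m\le6$. We know of no exact solution on any tree other than a star.

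Our main result (Proposition~\ref{prop:main}) extends the solution for odd $m$ from stars to all trees. Throughout, patrols are Markovian and all delays are allowed. On any tree with at least three nodes there is a unique angle $\theta\in(0,\pi/2)$, together with unique angles $\alpha_{uv}\in(0,\pi/2]$ on the directed edges, such that
\begin{equation}\label{eq:angles}
\sum_{v\sim u}\sin^2\alpha_{uv}=1\quad\text{at every node }u,\qquad
\alpha_{uv}+\alpha_{vu}=\frac{\pi}{2}+\theta\quad\text{on every edge }uv .
\end{equation}
For odd $m$ the value of the game is $1-\cos^{m-1}\theta$. The only optimal patrol never stands still, and moves from a non-leaf $u$ to a neighbor $v$ with probability proportional to $\sin2\alpha_{uv}$. On the line with $n$ nodes this is the simple random walk, and $\theta=\pi/(2n-2)$.

For even $m$ we do not find the exact value. We do show that, along a sequence of growing trees, the same formula is asymptotically exact uniformly in $m\ge2$ if and only if $\ell\theta^2\to0$, where $\ell$ is the largest number of leaves adjacent to one node. This holds whenever $\ell$ is a vanishing fraction of the number of nodes. Finally, we disprove Conjecture~1 of \citet{AK}, on reflection at the leaves of a general network, for every attack duration.

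Patrolling games with an unseen Patroller are due to \citet{AMP}. See \citet{PALM} for the line and \citet{BL} for the continuous game on trees. \citet{Lin} studies visible patrollers dispatched around a perimeter. \citet{DPB} study Markovian patrols, on stars and lines among other graphs, against an Attacker who always knows where the Patroller is. In that different game reflection at leaves is a dominant choice (their Lemma~9).

Two of our tools are borrowed. The spectral form of return times of reversible chains is classical \citep{Keilson}. The idea of certifying an optimal eigenvalue by an embedding of the graph comes from the fastest mixing problem of \citet{SBXD}; see also \citet{BDSX} for fastest mixing on a path. Our eigenvalue problem differs from theirs in that the stationary distribution is free and there is one eigenvalue for each attack node.

Section~\ref{sec:model} sets out the model and relates payoffs to eigenvalues. Section~\ref{sec:tree} treats general trees, and Section~\ref{sec:line} specializes to lines and spiders. Section~\ref{sec:flower} gives the counterexamples, and Section~\ref{sec:conclusion} lists what remains open.

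\section{Formal Model}\label{sec:model}

Let $Q$ be a connected network with $N\ge3$ nodes. Let $m\ge2$ be the attack duration, and put $k=m-1$. A \textit{patrol} is an irreducible stochastic matrix $P$ on the nodes, with $P_{uv}=0$ unless $u=v$ or $u\sim v$. Periodic chains, such as the random walk on a star, are allowed. The stationary distribution is denoted by $\pi$. The patrol \textit{holds} at $u$ if $P_{uu}>0$, and it \textit{reflects} at a leaf $e$ if $P_{ee}=0$.

For a node $i$, let $K_i$ be $P$ with row and column $i$ deleted, and let $\lambda_i=\lambda_i(P)<1$ be its spectral radius. In the first period of an absence from $i$, the Patroller's position has distribution $x_i(v)=P_{iv}/(1-P_{ii})$, $v\ne i$. The absence lasts more than $t$ periods with probability
\[
S_i(t)=x_iK_i^t\one,\qquad t\ge0 .
\]
The attack $(i,d)$, $d\ge1$, is available when $S_i(d-1)>0$. It is intercepted with probability
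\[
I(i,d)=1-\frac{S_i(d-1+k)}{S_i(d-1)} .
\]
As in \citet{AK}, the Patroller moves first. The \textit{guarantee} of a patrol and the \textit{value} of the game are
\[
G_m(P)=\inf_{i,d}I(i,d),\qquad V(Q,m)=\sup_PG_m(P).
\]

Two conventions need comment. First, Alpern and Katsikas require patrols to respect the symmetries of $Q$. Our upper bounds hold for all patrols and our lower bounds use symmetric ones, so the results below hold with or without this requirement.

Second, they introduce a cap $d\le D$, and afterwards check their numerical solutions against longer delays. We allow all delays from the start. On the star this changes nothing, since $d=2$ is optimal. On other trees a fixed cap can make the problem degenerate. For instance, on the line with four nodes, let the Patroller hold at each node with a small probability $r$ and cross the middle edge with probability much smaller than $r^D$. Then every attack with $d\le D$ is intercepted with probability close to $1$, although he almost never changes sides.

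We shall also settle the following statement.

\begin{conjecture}[\citealp{AK}, Conjecture 1]
Whatever the network and the attack duration, the Patroller loses nothing by reflecting at every leaf.
\end{conjecture}

\subsection{Interception probabilities and eigenvalues}

Fix a node $i$ and let $a=\inf_dI(i,d)$. Then $S_i(t+k)\le(1-a)S_i(t)$ for all $t\ge0$, and so $S_i(jk)\le(1-a)^j$. By irreducibility, every $v\ne i$ can be reached from $i$ without returning to $i$, that is, $(x_iK_i^s)(v)>0$ for some $s\ge0$. Since
\[
S_i(t)\ge S_i(t+s)\ge(x_iK_i^s)(v)\,(K_i^t\one)(v),
\]
all row sums of $K_i^{jk}$ are at most a constant times $(1-a)^j$. Hence $\lambda_i^k\le1-a$.

Now suppose that $P$ is reversible, as every patrol on a tree is. Then $K_i$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_v\pi_vf(v)g(v)$, and
\begin{equation}\label{eq:rayleigh}
\lambda_i=\max\bigl\{\langle f,Pf\rangle/\langle f,f\rangle:\ f\ne0,\ f(i)=0\bigr\}.
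\end{equation}
Moreover $x_i(v)$ is proportional to $\pi_iP_{iv}=\pi_vP_{vi}=\pi_v(\one-K_i\one)(v)$. Thus $S_i(t)$ is a positive multiple of $\langle\one-K_i\one,K_i^t\one\rangle$. Expanding $\one$ in an orthonormal eigenbasis of $K_i$, with eigenvalues $y_j$, gives
\begin{equation}\label{eq:mixture}
S_i(t)=\sum_j\mu_jy_j^t,\qquad \mu_j\ge0,\quad |y_j|\le\lambda_i .
\end{equation}

Suppose in addition that $Q$ is bipartite, that $P$ never holds, and that $k$ is even. For even $t$, \eqref{eq:mixture} gives $S_i(t+k)\le\lambda_i^kS_i(t)$. By the Cauchy--Schwarz inequality it also shows that $s\mapsto S_i(2s)$ is log-convex, so $S_i(t+k)/S_i(t)$ is nondecreasing along even $t$. Every absence has odd length, so
\begin{equation}\label{eq:parity}
S_i(t)=S_i(t+1)\qquad\text{for odd }t .
\end{equation}
The ratio at an odd $t$ therefore equals the ratio at $t+1$. This proves the following.

\begin{proposition}\label{prop:eigen}
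For every patrol, every node $i$ and every $m\ge2$, we have $\inf_dI(i,d)\le1-\lambda_i^{m-1}$. If the network is bipartite, the patrol is reversible and never holds, and $m$ is odd, then equality holds and $I(i,d)$ is nonincreasing in $d$.
\end{proposition}

For any patrol we can also iterate the inequality $S_i(t+1)\le(1-G_2(P))S_i(t)$, which gives
\begin{equation}\label{eq:chain}
G_m(P)\ge1-\bigl(1-G_2(P)\bigr)^{m-1}.
\end{equation}

\section{The Tree Network $T$}\label{sec:tree}

Let $T$ be a tree with $N\ge3$ nodes. Proposition~\ref{prop:eigen} suggests that the Patroller should minimize $\max_i\lambda_i$. We solve this problem exactly, starting from the equations \eqref{eq:angles}.

\subsection{The angle of a tree}

Consider a solution of \eqref{eq:angles} with $\theta\in(0,\pi/2)$ and all $\alpha_{uv}\in(0,\pi/2]$. Then $\alpha_{uv}\ge\theta$, and $\alpha_{uv}=\pi/2$ exactly when $u$ is a leaf. Furthermore,
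\begin{equation}\label{eq:recursion}
\sin^2(\alpha_{uv}-\theta)=\cos^2\alpha_{vu}=\sum_{w\sim v,\ w\ne u}\sin^2\alpha_{vw}.
\end{equation}

To construct a solution, root $T$ at a non-leaf $o$. For $\theta\in[0,\pi/2]$ and each child $v$ of a node $u$, define, working from the leaves toward the root,
\[
A_{uv}(\theta)=\min\biggl\{\frac{\pi}{2},\ \theta+\arcsin\sqrt{\min\Bigl\{1,\sum_{w\text{ child of }v}\sin^2A_{vw}(\theta)\Bigr\}}\,\biggr\}.
\]
Each $A_{uv}$ is continuous and nondecreasing, and it is strictly increasing until it reaches $\pi/2$. The function $F(\theta)=\sum_{v\sim o}\sin^2A_{ov}(\theta)$ has $F(0)=0$ and $F(\pi/2)\ge2$. Hence $F(\theta)=1$ for some $\theta\in(0,\pi/2)$.

At such a $\theta$ the sum $F$ has at least two positive terms, so every $A_{ov}$ is less than $\pi/2$. This shows that $\theta$ is unique. Also, if $A_{uv}<\pi/2$, then neither truncation in its definition is active, and $A_{vw}<\pi/2$ for all children $w$ of $v$. So no truncation is active anywhere, and $\alpha_{uv}=A_{uv}$, $\alpha_{vu}=\pi/2+\theta-A_{uv}$ solves \eqref{eq:angles}. Conversely, by \eqref{eq:recursion}, every solution has $\alpha_{uv}=A_{uv}(\theta)$ on the edges directed away from $o$, and so has $F(\theta)=1$.

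To estimate $\theta$, we use the fact that for $a,b\ge0$ with $a+b\le\pi/2$,
\[
\sin^2(a+b)=\sin^2a+\sin^2b+2\sin a\sin b\cos(a+b)\ge\sin^2a+\sin^2b .
\]
Let $n_{uv}$ be the number of nodes on the $v$ side of the edge $uv$. Induction on $n_{uv}$ in \eqref{eq:recursion} gives $\sin^2\alpha_{uv}\ge n_{uv}\sin^2\theta$. It also gives $\alpha_{uv}\le n_{uv}\theta$. Indeed, this is trivial if $n_{uv}\theta\ge\pi/2$, and otherwise the right side of \eqref{eq:recursion} is at most $\sum_w\sin^2(n_{vw}\theta)\le\sin^2((n_{uv}-1)\theta)$. Taking $u$ to be a leaf, so that $\alpha_{uv}=\pi/2$ and $n_{uv}=N-1$, we obtain the bounds below.

\begin{proposition}\label{prop:angle}
The equations \eqref{eq:angles} have exactly one solution with $\theta\in(0,\pi/2)$ and all $\alpha_{uv}\in(0,\pi/2]$. The angle $\theta=\theta(T)$ satisfies
\[
\frac{\pi}{2(N-1)}\le\theta\le\arcsin\frac{1}{\sqrt{N-1}} .
\]
\end{proposition}

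\subsection{The optimal eigenvalue}

We now place the nodes of $T$ on a unit sphere, using one coordinate for each leaf. For a leaf $e$ put $f_e(e)=0$. For $v\ne e$, let $v=v_0,v_1,\dots,v_r=e$ be the path from $v$ to $e$, and put
\[
f_e(v)=\prod_{j=0}^{r-1}\sin\alpha_{v_jv_{j+1}}\Big/\prod_{j=1}^{r-1}\cos\alpha_{v_jv_{j-1}} .
\]
This is finite and positive, because $v_1,\dots,v_{r-1}$ are not leaves. Let $E_{uv}$ be the set of leaves of $T$ on the $v$ side of the edge $uv$. The definition gives
\begin{equation}\label{eq:step}
f_e(v)\sin\alpha_{uv}=f_e(u)\cos\alpha_{vu}\qquad(e\in E_{uv}),
\end{equation}
where both sides vanish if $v=e$. We claim that
\begin{equation}\label{eq:mass}
\sum_{e\in E_{uv}}f_e(u)^2=\sin^2\alpha_{uv}.
\end{equation}
If $v$ is a leaf, this is the definition of $f_v(u)$. Otherwise, induction on $n_{uv}$ and \eqref{eq:recursion} give $\sum_{e\in E_{uv}}f_e(v)^2=\cos^2\alpha_{vu}$, and \eqref{eq:mass} follows from \eqref{eq:step}.

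Summing \eqref{eq:mass} over the neighbors of $u$ gives $\sum_ef_e(u)^2=1$. For an edge $uv$, we split the leaves into $E_{uv}$ and $E_{vu}$ and use \eqref{eq:step} and \eqref{eq:mass} to get
\[
\sum_ef_e(u)f_e(v)=\sin\alpha_{uv}\cos\alpha_{vu}+\sin\alpha_{vu}\cos\alpha_{uv}=\sin\Bigl(\frac{\pi}{2}+\theta\Bigr)=\cos\theta .
\]
So adjacent nodes are sent to unit vectors at angle $\theta$.

Let $P$ be any patrol, and let $H=\sum_u\pi_uP_{uu}$ be the fraction of time for which it holds. The last two identities give
\[
\sum_e\langle f_e,f_e\rangle=1,\qquad\sum_e\langle f_e,Pf_e\rangle=H+(1-H)\cos\theta .
\]
Since $f_e(e)=0$, \eqref{eq:rayleigh} gives $\langle f_e,Pf_e\rangle\le\lambda_e\langle f_e,f_e\rangle$. Therefore
\begin{equation}\label{eq:dual}
\max_{e\text{ leaf}}\lambda_e(P)\ge H+(1-H)\cos\theta\ge\cos\theta .
\end{equation}

Suppose that $\max_e\lambda_e=\cos\theta$. Then $H=0$, and every $f_e$ attains the maximum in \eqref{eq:rayleigh} with quotient $\cos\theta$. So $f_e$ is an eigenvector of $K_e$:
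\begin{equation}\label{eq:eigenvector}
(Pf_e)(u)=f_e(u)\cos\theta\qquad\text{for all leaves }e\text{ and all }u\ne e .
\end{equation}
We solve \eqref{eq:eigenvector} among patrols that never hold. Let $w$ be the neighbor of $u$ in the direction of $e$, and let $v$ be any other neighbor of $u$. By \eqref{eq:step} and \eqref{eq:angles},
\[
\frac{f_e(w)}{f_e(u)}=\frac{\cos\alpha_{wu}}{\sin\alpha_{uw}}=\cos\theta-\sin\theta\cot\alpha_{uw},\qquad
\frac{f_e(v)}{f_e(u)}=\frac{\sin\alpha_{vu}}{\cos\alpha_{uv}}=\cos\theta+\sin\theta\tan\alpha_{uv}.
\]
If $u$ is a leaf, then $\cot\alpha_{uw}=0$ and \eqref{eq:eigenvector} holds at $u$. If not, we use $\tan\alpha+\cot\alpha=2/\sin2\alpha$ to write \eqref{eq:eigenvector} at $u$ as
\begin{equation}\label{eq:balance}
\sum_{v\sim u}P_{uv}\tan\alpha_{uv}=\frac{2P_{uw}}{\sin2\alpha_{uw}} .
\end{equation}
Every neighbor $w$ of $u$ leads to some leaf, and the left side does not depend on $w$. The only candidate is thus the patrol $\hat P$ that reflects at the leaves and, at each non-leaf $u$, has
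\begin{equation}\label{eq:patrol}
\hat P_{uv}=\frac{\sin2\alpha_{uv}}{Z_u}\quad(v\sim u),\qquad Z_u=\sum_{w\sim u}\sin2\alpha_{uw}.
\end{equation}

Conversely, $\hat P$ satisfies \eqref{eq:balance}, since both sides equal $2/Z_u$ by \eqref{eq:angles}. So $f_e$ is a positive eigenvector of $K_e$, and $\lambda_e(\hat P)=\cos\theta$ for every leaf $e$. If $i$ is not a leaf, then $K_i$ has one diagonal block for each component of $T-i$. Each component misses some leaf $e$, so its block is a principal submatrix of $K_e$. Hence $\lambda_i(\hat P)\le\cos\theta$. We have shown:

\begin{proposition}\label{prop:spectral}
Every patrol on $T$ has $\max_i\lambda_i\ge\cos\theta$, and equality holds exactly for the patrol $\hat P$ of \eqref{eq:patrol}. For this patrol $\lambda_e=\cos\theta$ at every leaf $e$.
\end{proposition}

\subsection{Attack duration $m$ odd}

Let $m$ be odd. The patrol $\hat P$ is reversible and never holds, and $T$ is bipartite. Propositions~\ref{prop:eigen} and~\ref{prop:spectral} therefore give $G_m(\hat P)=1-\cos^{m-1}\theta$. For any other patrol they give
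\[
G_m(P)\le1-\max_i\lambda_i^{m-1}<1-\cos^{m-1}\theta .
\]
This establishes our main result.

\begin{proposition}\label{prop:main}
Let $T$ be a tree with at least three nodes, and let $m\ge3$ be odd. With Markovian patrols and unrestricted delays, the uniformed patroller game on $T$ has value
\[
V(T,m)=1-\cos^{m-1}\theta(T).
\]
The unique optimal patrol is $\hat P$, given by \eqref{eq:patrol}. It does not depend on $m$, it never holds, and in particular it reflects at every leaf. Against $\hat P$, the interception probability at any leaf is nonincreasing in the delay and tends to $V(T,m)$.
\end{proposition}

\begin{remark}
Since the angles are unique, $\hat P$ respects all symmetries of $T$. On the star with $n$ leaves, \eqref{eq:angles} reduces to $n\sin^2\theta=1$, and we recover the first formula in \eqref{eq:star}.
\end{remark}

\subsection{Attack duration $m$ even}

The upper bound $1-\cos^{m-1}\theta$ did not use the parity of $m$. For even $m\ge4$, a lower bound is given by $G_m(\hat P)\ge G_{m-1}(\hat P)$.

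For $m=2$, let the Patroller hold at every node with probability $h=\cos\theta/(1+\cos\theta)$, and otherwise follow $\hat P$. Each eigenvalue $y\in[-\cos\theta,\cos\theta]$ of $K_i$ is then replaced by $h+(1-h)y\in[0,2h]$. By \eqref{eq:mixture}, $S_i(t+1)\le2hS_i(t)$ for all $i$ and $t$. The guarantee is thus at least $1-2h=\tan^2(\theta/2)$. In summary:

\begin{proposition}\label{prop:even}
For every tree with at least three nodes and every even $m\ge4$,
\[
\tan^2(\theta/2)\le V(T,2)\le1-\cos\theta,\qquad 1-\cos^{m-2}\theta\le V(T,m)\le1-\cos^{m-1}\theta .
\]
\end{proposition}

\begin{remark}
On the star, $\tan^2(\theta/2)$ is exactly the second formula in \eqref{eq:star}. So for $m=2$ a large star attains only about half of the upper bound. We show next that such a loss is caused only by having many leaves at one node.
\end{remark}

\subsection{Asymptotic analysis of large trees}

Consider a sequence of trees with $N\to\infty$, so that $\theta\to0$ by Proposition~\ref{prop:angle}. Let $\ell$ be the largest number of leaves adjacent to one node.

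Assume first that $\ell\theta^2\to0$, and fix $\varepsilon\in(0,1/5)$. We modify $\hat P$ so that quick returns to every node are likely enough, and then add a little holding to remove the effect of parity.

\medskip\noindent\textit{Quick returns to a non-leaf.}
Let $u$ be a non-leaf. For distinct neighbors $v,w$ of $u$, \eqref{eq:angles} gives $\cos\alpha_{uw}\ge\sin\alpha_{uv}$. It also gives $\sum_{w\ne v}\sin\alpha_{uw}\ge\cos\alpha_{uv}$. Hence $\sum_{w\ne v}\sin2\alpha_{uw}\ge\sin2\alpha_{uv}$, that is, $\hat P_{uv}\le1/2$.

All neighbors $v$ of $u$, with at most one exception, have $\alpha_{uv}\le\pi/4$, and therefore $\alpha_{vu}>\pi/4$. If such a $v$ is a leaf, then $\hat P_{vu}=1$. If it is not, we use $\sin2\alpha_{vw}\le2\sin^2\alpha_{vw}/\sin\theta$ and \eqref{eq:recursion} to get
\[
\frac{1}{\hat P_{vu}}\le1+\frac{2\cos^2\alpha_{vu}}{\sin\theta\,\sin2\alpha_{vu}}=1+\frac{\cot\alpha_{vu}}{\sin\theta}\le\frac{2}{\sin\theta}.
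\]
The exceptional neighbor is chosen with probability at most $1/2$, so $(\hat P^2)_{uu}\ge\frac14\sin\theta$.

\medskip\noindent\textit{Quick returns to a leaf.}
Let $\pi$ be the stationary distribution of $\hat P$, and give each edge $uv$ the weight $\pi_u\hat P_{uv}$. For every leaf $e$, with neighbor $u$, add $\varepsilon\pi_u/\ell$ to the weight of $ue$. Let $P'$ be the patrol that never holds and chooses edges in proportion to the new weights. The total weight at a non-leaf grows by a factor of at most $1+\varepsilon$. Thus $P'\ge\hat P/2$ entrywise, and for every node $i$,
\[
(P'^2)_{ii}\ge r:=\min\Bigl\{\frac{\sin\theta}{16},\frac{\varepsilon}{2\ell}\Bigr\}.
\]
Note that $r/\theta^2\to\infty$.

We check that the eigenvalues suffer little. Let $f(i)=0$. Let $\mathcal E$ be the weighted sum of $(f(u)-f(v))^2$ over the edges, and $\mathcal M$ the weighted sum of $f(u)^2+f(v)^2$, both with the old weights. Define $\mathcal E'$ and $\mathcal M'$ in the same way with the new weights. By \eqref{eq:rayleigh}, $\mathcal E\ge(1-\cos\theta)\mathcal M$. Applying $f(e)^2\le2f(u)^2+2(f(u)-f(e))^2$ on the leaf edges gives
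\[
\mathcal M'\le(1+3\varepsilon)\mathcal M+2(\mathcal E'-\mathcal E).
\]
Put $g=(1-\cos\theta)/(1+3\varepsilon)$, which is at most $1/2$. Then $g\mathcal M'\le\mathcal E'$, and so $\lambda_i(P')\le1-g$ for all $i$.

\medskip\noindent\textit{Removing parity.}
Let $P''$ hold with probability $\varepsilon$ at every node, and otherwise follow $P'$. This patrol is symmetric. Fix $i$, write \eqref{eq:mixture} for $P'$, and let $\nu$ be the measure that puts mass $\mu_j(1-y_j)$ at $y_j$ for each $j$. By \eqref{eq:parity} all odd moments of $\nu$ vanish. As $\nu$ has finite support, it is symmetric about $0$.

The patrols $P'$ and $P''$ have the same $x_i$. So, with $z(y)=\varepsilon+(1-\varepsilon)y$, we have for $P''$
\[
S_i(t)=\int\frac{z(y)^t}{1-y}\,d\nu(y),\qquad S_i(t)-S_i(t+1)=(1-\varepsilon)\int z(y)^t\,d\nu(y).
\]
Let $J_t=\int\max\{z(y)^t,0\}\,d\nu(y)$. Since $1-y\ge g$ on the support of $\nu$, we have $S_i(t)\le J_t/g$. If $z(y)<0$, then $|z(y)|=z(-y)-2\varepsilon\le(1-2\varepsilon)z(-y)$. By the symmetry of $\nu$, the negative part of $z^t$ therefore has integral at most $(1-2\varepsilon)^tJ_t$. Choose $t_0$, depending only on $\varepsilon$, with $(1-2\varepsilon)^{t_0}\le\varepsilon$. For $t\ge t_0$ we obtain
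\begin{equation}\label{eq:hazard}
S_i(t)-S_i(t+1)\ge(1-\varepsilon)^2g\,S_i(t).
\end{equation}
For $t<t_0$, the Patroller can leave $i$, hold $t$ times and step back. This shows that the left side of \eqref{eq:hazard} is at least $(1-\varepsilon)\varepsilon^{t_0}r$, which eventually exceeds $g$.

So, far enough along the sequence, \eqref{eq:hazard} holds for all $i$ and $t$. Then $G_2(P'')\ge(1-\varepsilon)^2g\ge(1-5\varepsilon)(1-\cos\theta)$. By \eqref{eq:chain} and the concavity of $s\mapsto1-(1-s)^{m-1}$,
\[
G_m(P'')\ge(1-5\varepsilon)(1-\cos^{m-1}\theta)\qquad\text{for all }m\ge2 .
\]

\medskip\noindent\textit{Necessity.}
Now drop the assumption on $\ell$, and suppose that there are patrols $P$ for which $\delta=G_2(P)$ satisfies $\delta/(1-\cos\theta)\to1$. Proposition~\ref{prop:eigen} and \eqref{eq:dual} give $\delta\le(1-H)(1-\cos\theta)$, so $H\to0$.

Suppose that $\ell\ge2$, and let $u$ be adjacent to $\ell$ leaves. One of them, $e$, has $P_{ue}\le1/\ell$. The attack $(e,2)$ shows that
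\[
\delta\le\frac{P_{uu}P_{ue}}{1-P_{ue}}\le\frac{P_{uu}}{\ell-1}.
\]
For any leaf $e$ at $u$, absences from $e$ begin at rate $\pi_eP_{eu}=\pi_uP_{ue}$, and their mean length is $\sum_tS_e(t)\le1/\delta$. Hence $1-\pi_e\le\pi_uP_{ue}/\delta$. Summing over these leaves gives $\ell-1\le\pi_u/\delta$. It follows that $H\ge\pi_uP_{uu}\ge(\ell-1)^2\delta^2$, a bound that is trivial when $\ell=1$. Thus $(\ell-1)\delta\to0$, and so $\ell\theta^2\to0$.

Together with the bound $\theta^2=O(1/N)$ from Proposition~\ref{prop:angle}, this gives the following.

\begin{proposition}\label{prop:asymptotic}
Along a sequence of trees with $N\to\infty$, we have
\[
V(T,m)=(1-o(1))\bigl(1-\cos^{m-1}\theta\bigr)\quad\text{uniformly in }m\ge2
\]
if and only if $\ell\theta^2\to0$. In particular this holds whenever $\ell=o(N)$.
\end{proposition}

\section{The Line and Spider Networks}\label{sec:line}

A \textit{spider} consists of a center with at least two paths attached, called legs, of lengths $l_1,\dots,l_s$. By \eqref{eq:recursion}, an edge directed outward along a leg has angle $j\theta$, where $j$ is the distance from its initial node to the end of the leg. So $\theta$ is determined by
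\begin{equation}\label{eq:spider}
\sum_{j=1}^s\sin^2(l_j\theta)=1,\qquad0<\theta<\frac{\pi}{2\max_jl_j}.
\end{equation}
At a node of degree two the two angles add up to $\pi/2$, so \eqref{eq:patrol} gives each direction probability $1/2$. The line $L_n$ with $n$ nodes is a spider with two legs, and there \eqref{eq:spider} says that $(n-1)\theta=\pi/2$. Propositions~\ref{prop:main} and~\ref{prop:asymptotic} now yield:

\begin{proposition}\label{prop:line}
On a spider with $m$ odd, the value is $1-\cos^{m-1}\theta$, with $\theta$ given by \eqref{eq:spider}. The unique optimal patrol enters leg $j$ from the center with probability proportional to $\sin(2l_j\theta)$, and is a simple random walk elsewhere. On the line $L_n$, $n\ge3$, with $m$ odd, the simple random walk is uniquely optimal and
\[
V(L_n,m)=1-\cos^{m-1}\frac{\pi}{2(n-1)} .
\]
For even $m$ the last formula holds up to a factor $1-o(1)$ as $n\to\infty$, uniformly in $m$.
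\end{proposition}

\begin{remark}
For $m=3,5$ the formula gives $0.25$ and $0.4375$ on $L_4$, and approximately $0.1464$ and $0.2714$ on $L_5$. These are the values found numerically by \citet{AK}. For their ten-car subway train and $m=17$, the value is $1-\cos^{16}(\pi/18)\approx0.217$.

The line and the star attain the two bounds in Proposition~\ref{prop:angle}. So for odd $m$ they are, respectively, the hardest and the easiest trees of a given size to defend.

The simple random walk is not optimal in general. For legs of lengths $1,1,2$ we get $\cos2\theta=(\sqrt5-1)/2$, and the legs are entered in the ratio $1:1:(\sqrt5-1)$.
\end{remark}

\section{The Flower Network $F_n$}\label{sec:flower}

We turn to the Conjecture. Suppose that the only neighbors of a node $u$ are a leaf and a busy center. If the Patroller reflects, an absence of two periods tells an Attacker at $u$ that he has left by the center. Occasional holding at the leaf keeps her in doubt, at little cost. We build a network on which every reflecting patrol does worse.

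Fix $m\ge2$, and put $L=\max\{m,7\}$ and $q=L+1$. Let $M=0$ if $m=2$, and let $M=16q$ otherwise. The network $F_n$ has a center $c$ and two kinds of \textit{branches}:
\begin{itemize}
\item $n$ \textit{legs}, each a path $c,u,e$ ending at a leaf $e$;
\item $Mn$ \textit{petals}, each a cycle $c,1,2,\dots,L,c$ with the extra edge $\{1,3\}$.
\end{itemize}
The extra edge prevents a petal from being reversed. So for $n\ge3$ the symmetries of $F_n$ only permute the legs and permute the petals. For $m=2$ the network is a tree. Put
\[
W=(8+Mq)n .
\]
All limits in this section are taken as $n\to\infty$ with $m$ fixed.

\subsection{Patrols that hold at the leaves}

Call the network with one leg and one petal (no petal if $M=0$) the \textit{template}. A patrol on the template defines a symmetric patrol on $F_n$: on entering a leg or a petal from $c$, the Patroller picks one of its copies uniformly at random. An \textit{excursion} is the part of the walk between two successive periods at $c$; holding at $c$ counts as an excursion of length $1$. Let $\tau$ be the mean length of an excursion, and let $a_i$ be the probability that an excursion visits the node $i\ne c$ of $F_n$.

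Start with the template patrol that enters the leg with probability $2/(2+M)$ and performs a simple random walk there, and otherwise goes once round the petal in order. A leg excursion has mean length $4$ and reaches the leaf with probability $1/2$. Hence $\tau=(8+Mq)/(2+M)$ and $a_i\ge1/((2+M)n)$, so that $a_i/\tau\ge1/W$ for all $i\ne c$.

Fix $\eta\in(0,1)$. Perturb this template patrol so that every permitted move, including every hold, has positive probability. The quantities $\tau$ and $na_i$ do not depend on $n$, and they are continuous in the template patrol. So a small enough perturbation keeps
\begin{equation}\label{eq:rate}
a_i/\tau\ge(1-\eta)/W\qquad\text{for all }n\text{ and all }i\ne c .
\end{equation}
We claim that for all large $n$,
\begin{equation}\label{eq:claim}
S_i(t)-S_i(t+1)\ge\frac{(1-\eta)^3}{W}\,S_i(t)\qquad\text{for all }i\text{ and all }t\ge0 .
\end{equation}
Up to symmetry the number of nodes is bounded, so we may treat them one at a time.

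For $i=c$, the sequence $S_c$ does not depend on $n$. It is a sum of one term for each kind of branch. Each term is strictly decreasing, because the Patroller can hold next to $c$ for any length of time and then return. By the Perron--Frobenius theorem for primitive matrices, its successive ratios tend to a limit below $1$. So $\sup_tS_c(t+1)/S_c(t)<1$, and \eqref{eq:claim} holds for large $n$.

Now let $i\ne c$. Keep the branch of $i$, and merge all other legs into one leg and all other petals into one petal. This replaces $K_i$ by a matrix $\Gamma_n$ of fixed size, and $x_i$ does not depend on $n$. We have $\Gamma_n\to\Gamma$, where under $\Gamma$ the template is a closed aperiodic class and the remaining states are transient. So $1$ is a simple eigenvalue of $\Gamma$, and all others lie in a disc $|z|<\gamma$ with $\gamma<1$. Integrating the resolvent over the circle $|z|=\gamma$ and over a small circle about $1$ \citep[see][Chapter~II]{Kato} gives
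\[
\Gamma_n^t=\rho_n^t\Pi_n+O(\gamma^t)\quad\text{uniformly in }t\text{ and large }n,\qquad\rho_n\to1,\quad\Pi_n\to\psi\,\bar\pi .
\]
Here the row vector $\bar\pi$ is the stationary distribution of the template, so $\bar\pi_c=1/\tau$. The column vector $\psi$ gives the probability of reaching the template before $i$, so $x_i\psi>0$. Hence there is a $t_1$ such that, for all large $n$,
\[
(x_iK_i^t)(c)\ge\frac{1-\eta}{\tau}\,S_i(t)\qquad(t\ge t_1).
\]

Let $a_{i,s}$ be the probability that an excursion first reaches $i$ at its $s$th step. Since $na_{i,s}$ does not depend on $n$, there is a $t_2$, independent of $n$, with $\sum_{s\le t_2}a_{i,s}\ge(1-\eta)a_i$. For $t\ge t_1+t_2$, we decompose a return to $i$ at the last preceding visit to $c$. As $S_i$ is nonincreasing,
\[
S_i(t)-S_i(t+1)\ge\sum_{s=1}^{t_2}(x_iK_i^{t+1-s})(c)\,a_{i,s}\ge(1-\eta)^2\,\frac{a_i}{\tau}\,S_i(t).
\]
With \eqref{eq:rate}, this gives \eqref{eq:claim} for these $t$.

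For $t<t_1+t_2$ we use the fact that $i$ has a neighbor other than $c$. The Patroller moves there, holds $t$ times and returns with a positive probability that does not depend on $n$. This exceeds $1/W$ for large $n$, and \eqref{eq:claim} is proved. When $i$ is the middle node of a leg, this last step is where holding at the leaf is needed.

By \eqref{eq:claim} and \eqref{eq:chain}, and since $\eta$ is arbitrary,
\begin{equation}\label{eq:holding}
\liminf_{n\to\infty}\ W\cdot\sup\{G_m(P):P\text{ symmetric}\}\ge k .
\end{equation}

\subsection{Patrols that reflect at the leaves}

We now show that
\begin{equation}\label{eq:reflecting}
\limsup_{n\to\infty}\ W\cdot\sup\{G_m(P):P\text{ reflects at every leaf}\}<k ,
\end{equation}
where no symmetry is assumed. Suppose not. Then along a subsequence there are reflecting patrols and numbers $\delta$ with $G_m(P)\ge k\delta$ and $\delta W\to1$.

Let $R$ be the length of an excursion, and define $\tau=\mathbb E R$ and $a_i$ as before. For a branch $B$, let $b_B$ be the probability that an excursion enters $B$, and let $\tau_B=\mathbb E[R;\text{ the excursion enters }B]$. Thus $\tau=P_{cc}+\sum_B\tau_B$.

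\medskip\noindent\textit{Every node must be visited often.}
Let $i\ne c$ lie in the branch $B$. Proposition~\ref{prop:eigen} gives $\lambda_i^k\le1-k\delta\le(1-\delta)^k$, so $(1+\delta)\lambda_i<1$. The series $\sum_t(1+\delta)^t(K_i^t)_{cc}$ therefore converges. Splitting paths into excursions shows that it equals $\sum_{j\ge0}\phi^j$, where $\phi=\mathbb E[(1+\delta)^R;\text{ the excursion avoids }i]$. Hence $1>\phi\ge1-a_i+\delta(\tau-\tau_B)$, and
\begin{equation}\label{eq:visits}
a_i\ge\delta(\tau-\tau_B).
\end{equation}
As $b_B\ge a_i$, summing over the branches gives $1\ge\delta\tau((M+1)n-1)$. Since $W\le q(M+1)n$, we get $\tau\le q+o(1)$.

\medskip\noindent\textit{These visits use almost all the time.}
For a leg $B$ with nodes $u,e$, put $p=P_{ue}/(1-P_{uu})\in(0,1)$. Then $a_e=b_Bp$. An excursion into $B$ makes on average $p/(1-p)$ trips to the leaf, so
\[
\tau_B\ge\frac{2b_B}{1-p}\ge8b_Bp=8a_e .
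\]
For a petal $B$, let $\sigma_B$ be the probability that an excursion enters $B$ and has $R\le k$. An excursion that visits exactly $j\ge1$ of the $L$ nodes of $B-c$ has
\[
R\ge j+1=\frac{qj}{L}+\frac{L-j}{L},
\]
and $j<L$ if $R\le k$. Thus $\tau_B\ge(q/L)\sum_{i\in B-c}a_i+\sigma_B/L$. Combining these bounds with \eqref{eq:visits} and $q\ge8$ gives
\begin{equation}\label{eq:budget}
(1+q\delta)\tau_B\ge8\delta\tau\quad\text{for a leg},\qquad(1+q\delta)\tau_B\ge q\delta\tau+\sigma_B/L\quad\text{for a petal}.
\end{equation}

Let $\sigma$ be the sum of $\sigma_B$ over the petals, and let $\beta$ be the sum of $b_B$ over the legs. Summing \eqref{eq:budget} over all branches gives $(1+q\delta)\tau\ge P_{cc}+\delta W\tau+\sigma/L$. Since $\tau$ is bounded and $\delta W\to1$,
\begin{equation}\label{eq:waste}
P_{cc}\to0\qquad\text{and}\qquad\sigma\to0 .
\end{equation}
If instead we use $\tau_B\ge2b_B$ for the legs, we get $(1+q\delta)\tau\ge2\beta+\delta(W-8n)\tau$. Hence
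\begin{equation}\label{eq:beta}
\beta\le\frac{4qn}{W}+o(1).
\end{equation}

\medskip\noindent\textit{An attack with delay two.}
Choose a leg whose entry probability $b$ is at most $\beta/n$, and attack its middle node $u$ with $d=2$. Because the leaf reflects, the Patroller is at $c$ in the first period of any absence that lasts at least two periods. Call this time $0$. The attack is conditioned on his not moving to $u$ at time $1$, an event of probability $1-b$.

To intercept the attack, he must be at $c$ at one of the times $1,\dots,k$ and then step to $u$. At each of these times he is at $c$ with probability at most $\Pr(R\le k)$. Therefore $k\delta\le kb\Pr(R\le k)/(1-b)$, which gives
\[
\frac{n}{W}\le\beta\,\Pr(R\le k)+o(1).
\]
If $m=2$, the left side is $1/8$, whereas $\Pr(R\le1)=P_{cc}\to0$. If $m\ge3$, then $\Pr(R\le k)\le P_{cc}+\sigma+\beta$. By \eqref{eq:waste} and \eqref{eq:beta}, the constant $n/W$ then satisfies $n/W\le(4qn/W)^2$, that is, $W/n\le16q^2$. But $W/n=8+16q^2$. Both cases are contradictory, so \eqref{eq:reflecting} holds.

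Comparing \eqref{eq:holding} with \eqref{eq:reflecting}, we arrive at our last result.

\begin{proposition}\label{prop:counter}
For every attack duration $m\ge2$ there is a $\kappa>0$ with the following property. For all large $n$, some symmetric patrol $P$ on $F_n$ satisfies $G_m(P)\ge(1+\kappa)G_m(P')$ for every patrol $P'$, symmetric or not, that reflects at all leaves, and $G_m(P)>0$. Thus, with Markovian patrols and unrestricted delays, the Conjecture fails for every $m\ge2$. For $m=2$ it fails on a tree, the spider with $n$ legs of length two.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

On a tree and for odd attack durations, the game with Markovian patrols and unrestricted delays is governed by the single angle $\theta$. The Attacker does best to wait at a leaf, and the Patroller's only optimal strategy is to keep moving in a way that makes long absences decay at the same rate at all leaves. For even durations the same angle gives the value asymptotically, provided that $\ell\theta^2\to0$. On other networks, and on some trees when $m=2$, pausing at a leaf is useful because it protects the neighbor of that leaf.

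Several questions remain. We have no exact formula for even $m$ on general trees, and we do not know whether reflection is optimal on all trees when $m\ge4$ is even. On networks with cycles a patrol need not be reversible, so the embedding argument does not apply as it stands. Finally, \citet{AK} show that even one period of memory can help the Patroller on a star, and our results do not cover patrols with memory.

\end{document}
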